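# BYZANTINE STEERING IN HIGH-DIMENSIONAL NON-CONVEX LEARNING OVER NON-IID DATA: NEARLY TIGHT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for Byzantine-robust *non-convex* learning bound the gradient at the learned model, but do not say who picks that model among the stationary points. We determine how likely it is that the attackers do. Let a fraction $\delta<1/2$ of $K$ workers be Byzantine, let the average cost be smooth, and let the *non-IID* data have bounded gradient dissimilarity. Take $\varepsilon$ small and $K$ between a constant and $\exp(\varepsilon^{-1/2})$. In sufficiently high dimension (doubly exponential in our proof), every protocol that finds $\varepsilon$-stationary points has an instance on which the attackers send it to whichever they choose of many regions $\tilde\Omega(1/\varepsilon)$ apart, with probability $\tilde\Omega(\min\{1,\delta/\varepsilon^4\})$. This holds with unlimited communication and computation. An audited committee protocol matches the bound whenever $\varepsilon$ exceeds a constant multiple of $\delta$. Under mean-square smoothness, the answer becomes $\delta/\varepsilon^3$. Thus a gradient norm of order $\delta$ is attainable, but denying the attackers the choice of model raises it to $\delta^{1/4}$ or $\delta^{1/3}$, up to logarithms.

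*Index Terms*— Federated learning, Byzantine-robustness, non-convex optimization, lower bounds.

## 1. INTRODUCTION

In federated learning, a master node trains one model on data that remain with many workers. The local data are typically *non-IID* and the costs *non-convex*. Some workers may be *Byzantine*, meaning that they collude and send whatever they like.

For smooth non-convex costs, robustness is usually measured by the gradient norm at the output. With a Byzantine fraction $\delta$ and mean-square gradient dissimilarity $G^2$, the optimal norm is of order $\sqrt\delta G$ [3, 4]. It can be attained with compressed messages [5, 6], and tight bounds for robust stochastic gradient descent (SGD) extend to more general dissimilarity [7].

Robust stochastic model aggregation (RSA) [2] caps the effect of each message on the model. For strongly convex costs, it keeps the *model itself* near a point that the attackers do not control; see [8] for a recent refinement. He, Zhu and Ling [1] compress RSA and carry it to non-convex, non-IID learning. The cap on each message remains, but their conclusion concerns stationarity alone. A non-convex cost may have many distant stationary points, and an attacker who selects among them violates no gradient bound. Can *any* protocol recover control over the model, and at what accuracy?

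Earlier work addresses parts of this question. Backdoor attacks motivate it [9], and certified radii are known for particular algorithms [10, 11]. Training on random subsets of workers gives certified predictions [12]. Multi-party poisoning amplifies events that already have noticeable probability [13], as in collective coin flipping [14]. Reproducibility bounds have been proved for convex costs [15]. The rates $\varepsilon^{-4}$ and $\varepsilon^{-3}$ are optimal *numbers of gradient queries* [16], but query bounds say nothing about a master node that can learn every local cost in full.

We prove the following, for small $\varepsilon$, bounded dissimilarity, and $K$ between a constant and $\exp(\varepsilon^{-1/2})$.

C1) In high dimension, every accurate protocol can be steered with probability $\tilde\Omega(\min\{1,\delta/\varepsilon^4\})$. One attacker among $\varepsilon^{-4}/\mathrm{polylog}(1/\varepsilon)$ workers succeeds with constant probability, merely by changing its data.

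C2) For $\varepsilon\ge64\delta G$, a simple protocol always returns an $\varepsilon$-stationary point and matches this probability up to logarithms.

C3) Under mean-square smoothness, both bounds hold with $\varepsilon^3$ in place of $\varepsilon^4$. When every local cost is smooth, we obtain a lower bound with $\varepsilon^2$, which leaves a gap.

## 2. PROBLEM STATEMENT

There are $K=r+b$ workers, split into a regular set $\mathcal R$ of size $r$ and a Byzantine set $\mathcal B$ of size $b$, where $1\le b<K/2$. Let $\delta=b/K$. The master node knows $b$ but not $\mathcal B$, which is fixed before the protocol starts. Regular worker $k$ knows its differentiable cost $f_k:\mathbb R^d\to\mathbb R$, including any regularizer. We seek $\hat x$ with

$$\|\nabla F(\hat x)\|\le\varepsilon,\qquad F=\frac1r\sum_{k\in\mathcal R}f_k. \tag{1}$$

A *protocol* is any randomized interactive procedure that ends with an output $\hat x$. Rounds, message lengths and computation are unrestricted, so gradient aggregation, model aggregation and all compression schemes are included. An *attack* is any strategy for the workers in $\mathcal B$, who may know all the costs. A protocol is *$(\varepsilon,q)$-accurate* on a class of instances if (1) holds with probability at least $q$ for every instance in the class and every attack.

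**Definition 1 (Steering).** A protocol can be *$(\eta,R,N)$-steered* on an instance if there are sets $\mathcal A_1,\dots,\mathcal A_N\subset\mathbb R^d$ at pairwise distance at least $R>0$, and $N$ attacks, such that the $i$-th attack yields $\hat x\in\mathcal A_i$ with probability at least $\eta$.

The regular workers and their costs are the same in all $N$ attacks. If attacks have no effect on the output, then $\eta\le1/N$.

## 3. LEARNING WITH AN AUDITED COMMITTEE

As in [12], we rely on a random committee that probably contains no attacker. All workers then audit its proposal, and Byzantine workers cannot veto a sufficiently good one. The constants $L$ and $G$ are specified in Section 4.1.

The committee runs a *base solver*, either SGD [17] or SPIDER [18], tuned to find an $(\varepsilon/16)$-stationary point with probability $1/2$. Each fresh sample that the solver needs is an independent, uniformly drawn worker.

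For the audit, all workers report gradients at $x$. Following [19], $\mathrm{Agg}(x)$ is the average of any $r$ reports of diameter at most $2G$. Suppose the regular reports lie within $G$ of their mean. Then such a set exists and contains a regular report, so all its members lie within $3G$ of $\nabla F(x)$. It differs from $\mathcal R$ by at most $b$ exchanges. Hence

$$\|\mathrm{Agg}(x)-\nabla F(x)\|\le4Gb/r\le8\delta G. \tag{2}$$

**Algorithm 1** Audited Committee

*Master Node*

1. Repeat at most $\lceil4\log K\rceil$ times: obtain $x$ from the base solver; average the gradients at $x$ of $\lceil512G^2\varepsilon^{-2}\log(8K)\rceil$ freshly drawn workers; leave the loop if this average has norm at most $\varepsilon/8$.
2. If $\|\mathrm{Agg}(x)\|\le\varepsilon/2$, output $x$.
3. Otherwise set $x=0$, repeat $x\leftarrow x-\mathrm{Agg}(x)/L$ while $\|\mathrm{Agg}(x)\|>\varepsilon/2$, and output $x$.

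*Regular Worker $k$*: Answer a query $x$ with $\nabla f_k(x)$.

*Byzantine Worker*: Answer with any vector.

## 4. STEERING ANALYSIS

### 4.1. Assumptions

**Assumption 1 (Smooth Average).** *$\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.*

**Assumption 2 (Bounded Dissimilarity).** *$\|\nabla f_k(x)-\nabla F(x)\|\le G$ for all $x$ and $k\in\mathcal R$.*

These imply the conditions used in [4, 6]. Variance-reduced methods such as [5] also use a condition of the following type.

**Assumption 3 (Mean-Square Smoothness).** *$\frac1r\sum_{k\in\mathcal R}\|\nabla f_k(x)-\nabla f_k(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.*

We consider three classes of instances and attach a number $m$ to each.

| Class | Conditions | $m$ |
|---|---|---|
| I | Assumptions 1, 2 | $L\Delta G^2/\varepsilon^4$ |
| II | Assumptions 1, 2, 3 | $L\Delta G/\varepsilon^3$ |
| III | Assumptions 1, 2, and every $\nabla f_k$ is $L$-Lipschitz | $L\Delta/\varepsilon^2$ |

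Throughout, $L,\Delta,G>0$ are fixed, $c,C,K_0$ are positive absolute constants, and

$$\varepsilon\le\varepsilon_0(L,\Delta,G),\qquad K_0\le K\le\exp(\varepsilon^{-1/2}). \tag{3}$$

### 4.2. Main Results

**Theorem 1 (Upper Bound).** *Assume (3) and $\varepsilon\ge64\delta G$. On Class I with SGD, and on Class II with SPIDER, Algorithm 1 is $(\varepsilon,1)$-accurate. With probability at least $1-C\delta m$ over its coins, its output is the same under all attacks. Hence it can be $(\eta,R,N)$-steered only if $\eta\le C\delta m+1/N$.*

**Theorem 2 (Lower Bound).** *Assume (3), and fix one of the three classes, $q>0$ and $N\ge2$. For all sufficiently large $d$, every $(\varepsilon,q)$-accurate protocol can be $(\eta,R,N)$-steered on some instance of the class, with*

$$\eta=q\left[1-\exp\left(-c\,\delta\min\left\{K,\frac{m}{\log^5(1/\varepsilon)}\right\}\right)\right],\qquad R=\frac{c\,\Delta}{\varepsilon\log(1/\varepsilon)}. \tag{4}$$

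*In each attack, the Byzantine workers follow the protocol with fixed costs, and all $K$ costs together satisfy the conditions of the class.*

Since $\delta K\ge1$, the optimal steering probability on Classes I and II is $\tilde\Theta(\min\{1,\delta m\})$ for constant $q$, large $N$ and $\varepsilon\ge64\delta G$. Up to logarithms, it can be kept below a small constant exactly when $\varepsilon$ is at least of order $(\delta L\Delta G^2)^{1/4}$ on Class I, or $(\delta L\Delta G)^{1/3}$ on Class II.

The distance $R$ is large. Gradient descent with step size $1/L$ travels at most $2\Delta/\varepsilon$ in total before it reaches an $\varepsilon$-stationary point. Checking that workers follow the protocol does not help, because the attackers do follow it.

Heterogeneity and non-convexity are both needed. With identical costs, one random worker can solve the problem, and it is Byzantine with probability $\delta$. With convexity, the attackers can move the model only slightly.

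**Proposition 1 (Convex Costs).** *If $F$ is convex, Assumptions 1 and 2 hold, and $\varepsilon\ge64\delta G$, then a deterministic protocol satisfies (1) and always outputs a point within $256\,\delta G\Delta/\varepsilon^2$ of a point determined by $F$.*

Theorem 2 has limitations. Its dimension is doubly exponential in a power of $1/\varepsilon$. Its instances have bounded dissimilarity, but not the uniformly bounded gradients assumed in [1]. On Class III we only place the answer between the orders $\delta/\varepsilon^2$ and $\delta/\varepsilon^3$. Finally, it concerns control of the model and does not assert that the attackers increase the loss.

## 5. PROOFS

### 5.1. Proofs of Theorem 1 and Proposition 1

By (2), $\mathrm{Agg}$ has error at most $\varepsilon/8$. Each update in Step 3 therefore lowers $F$ by at least $\varepsilon^2/(16L)$. So the algorithm stops, and its output satisfies (1).

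Consider an ideal run with the same coins, in which Byzantine workers answer with $\nabla F$. Its samples are unbiased, lie within $G$ of $\nabla F$, and inherit Assumption 3 when it holds. With such samples, SGD finds an $(\varepsilon/16)$-stationary point with probability $1/2$ from $O(L\Delta/\varepsilon^2+L\Delta G^2/\varepsilon^4)$ samples [17]. Under Assumption 3, SPIDER needs $O(G^2/\varepsilon^2+L\Delta G/\varepsilon^3)$ [18].

The mean of $n$ independent centered vectors of norm at most $G$ has norm above $t$ with probability at most $2e^{-nt^2/(2G^2)}$ [20]. So each test in Step 1 errs by more than $\varepsilon/16$ with probability at most $1/(4K)$, and each trial exits with probability at least $1/4$. Except with probability $2/K\le2\delta$, the ideal loop thus exits at a point with $\|\nabla F\|\le3\varepsilon/16$. Such a point passes the audit under every attack.

By (3), the ideal loop draws $O(m)$ workers in expectation, so it draws a Byzantine one with probability $O(\delta m)$. If it draws none, every real loop coincides with it. The common output lies in at most one $\mathcal A_i$, which proves Theorem 1.

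For Proposition 1, let $e=8\delta G$, $\mu=\varepsilon^2/(8\Delta)$ and $F_\mu=F+\frac\mu2\|\cdot\|^2$. Starting at $0$, descend along $\mathrm{Agg}(x)+\mu x$ with step size $1/(L+\mu)$ while this vector has norm above $3e$. Each step lowers $F_\mu$ by at least a fixed amount. At the end, $\|\nabla F_\mu\|\le4e\le\varepsilon/2$ and $\mu\|x\|\le\sqrt{2\mu\Delta}=\varepsilon/2$. Hence (1) holds, and $x$ is within $4e/\mu$ of the minimizer of $F_\mu$. ∎

### 5.2. Plan and Conventions for Theorem 2

We first build a convex problem whose very accurate solutions carry tiny traces of many workers' data. We then build a non-convex problem whose stationary points magnify those traces exponentially. The construction borrows the ideas of chains of variables [21], narrow tubes [22], and tracing data by inner products [23].

Fix an integer $J$ and $p\in(0,1)$ such that $pK$ is an integer and

$$J\le p^{-3},\qquad J/p\le\gamma K,\qquad K\le3^{J/8}. \tag{5}$$

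Put $\ell=\log J$, $\lambda=1/\ell$ and $\nu=3^{-J/2}$.

Two absolute constants $c_0,C_0$ arise below. We set $\theta=\min\{c_0/2,\,1/40,\,1/(1000C_0)\}$, then take $\gamma$ to be a sufficiently small constant, and finally take $J$ sufficiently large. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend at most on $\theta$. Terms $o(1)$ vanish as $J\to\infty$, uniformly in everything else.

We write avg for the average over $k\in\mathcal R$. For functions with Lipschitz gradients, bounds on second derivatives mean local Lipschitz bounds on first derivatives.

### 5.3. A Convex Problem That Needs Many Workers

Let $S$ range uniformly over the subsets of $\{1,\dots,K\}$ of size $pK$. Let $Y$ be the space of families $y=(y_S)$ with $y_S\in\mathbb R^D$ and $\|y\|^2=\mathbb E_S\|y_S\|^2$. Take vectors $u_S$ and $z_{S,k}$, for $k\in S$, with norms in $[1/2,2]$. Worker $k$ holds only the vectors

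$$w_{S,k}=u_S+\nu z_{S,k},\qquad S\ni k.$$

Let $h(t)$ equal $0$ for $t\le0$, $t^2$ on $[0,1]$, and $2t-1$ for $t\ge1$. Define the convex functions

$$\Psi_k(y)=\mathbb E_S(\|y_S\|-\tfrac12)_+^2+\mathbb E_S\big[h(\tfrac18-\langle y_S,w_{S,k}\rangle)\mid k\in S\big].$$

Let $\Psi_k^0$ be the same function with $u_S$ in place of $w_{S,k}$. Let $\Psi$ be $\Psi_k^0$ without the conditioning on $k\in S$.

The norms $\|\zeta\|_k^2=\|\zeta\|^2+\mathbb E_S[\|\zeta_S\|^2\mid k\in S]$ satisfy

$$\operatorname{avg}\|\zeta\|_k^2\le3\|\zeta\|^2,\qquad\|\zeta\|_k^2\le2\|\zeta\|^2/p. \tag{6}$$

Since $\Psi_k$ is nonnegative and $O(1)$-smooth for $\|\cdot\|_k$,

$$|\nabla^2\Psi_k(\zeta,\zeta')|\lesssim\|\zeta\|_k\|\zeta'\|_k,\qquad|\langle\nabla\Psi_k,\zeta\rangle|\lesssim\sqrt{\Psi_k}\,\|\zeta\|_k. \tag{7}$$

The *trace* of worker $k$ is the seminorm $\pi_k(y)=(\mathbb E_S1_{k\in S}\langle y_S,z_{S,k}\rangle^2)^{1/2}\le2\|y\|$. As $\sqrt h$ is 1-Lipschitz,

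$$\big|\sqrt{\Psi_k(y)}-\sqrt{\Psi_k^0(y)}\big|\le\nu\pi_k(y)/\sqrt p. \tag{8}$$

**Lemma 1.** *Let $\|y\|\le1$.*

*(a) $\Psi(y)\le6$, and some $y^*$ satisfies $\Psi(y^*)=0$, $\|y^*\|\le1/2$ and $\|y-y^*\|^2\lesssim\Psi(y)$.*

*(b) All but $O(J/p)$ workers satisfy $\Psi(y)/2-27^{-J}/p\le\Psi_k^0(y)\le2\Psi(y)+27^{-J}/p$.*

*Proof.* (a) The first bound follows from $h(t)\le t^2$. Let $y'_S$ be the projection of $y_S$ on the ball of radius $1/2$, and let $d_S=(\frac18-\langle y'_S,u_S\rangle)_+$. Move $y'_S$ a fraction $\min\{1,8d_S\}$ of the way to $u_S/(2\|u_S\|)$. This gives a zero $y^*$ of $\Psi$. The distance bound follows from $\min\{1,t_+\}^2\le h(t)$.

(b) We use the entropy argument of [24]. Let $h_S=h(\frac18-\langle y_S,u_S\rangle)$ and $\bar h=\mathbb E_Sh_S$. If $\bar h\le27^{-J}$, every conditional mean of $h_S$ is at most $27^{-J}/p$, and the claim holds.

Otherwise let $\mu$ have density $h_S/\bar h$. Since $h(t)\le2|t|$, its relative entropy to the uniform law is at most $\log(\mathbb E_Sh_S^2/\bar h^2)\lesssim J$. The uniform law is at most $K+1$ times the product Bernoulli$(p)$ law, because $pK$ is the binomial mode. So the relative entropy of $\mu$ to the product law is also $O(J)$.

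This quantity dominates the sum over $k$ of the relative entropies of Bernoulli$(p_k)$ to Bernoulli$(p)$, where $p_k=p\,\mathbb E_S[h_S\mid k\in S]/\bar h$. Each $k$ with $p_k/p\notin[1/2,2]$ contributes at least $p_k\log(p_k/p)-p_k+p\gtrsim p$. ∎

### 5.4. Magnifying Maps

**Lemma 2.** *For every $j\ge0$ there are a Euclidean space $\mathcal V_j$, an open set $U_j\subset\{\|v\|<2\}$ in it, and smooth maps*

$$\phi_j:\{\|y\|<\tfrac32\}\to\mathcal V_j,\qquad\psi_j:U_j\to\{\|y\|<\tfrac32\},\qquad\chi_j:\mathcal V_j\to[0,1]$$

*with the following properties.*

*(a) The $i$-th derivatives of $\phi_j,\psi_j,\chi_j$, for $i=1,2$, have norms $O(3^{ij})$, $O(3^{-j})$ and $O(1)$, respectively.*

*(b) $\psi_j\circ\phi_j$ is the identity. The function $\chi_j$ is supported in $U_j$ and equals 1 within a positive absolute distance of $\phi_j(\{\|y\|\le\frac54\})$.*

*(c) $\phi_0$ and $\psi_0$ are identities. For $j\ge1$ we have $\|\phi_j\|=1$, and $\langle\phi_j(y),\phi_j(y')\rangle\le1/2$ whenever $\|y\|,\|y'\|\le1$ and $\|y-y'\|\ge3^{1-j}$.*

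*Proof.* For $j=0$, take $\mathcal V_0=Y$ and a radial cutoff. For $j\ge1$, let $n=9^j$, $\iota(y)=(y/2,\sqrt{1-\|y\|^2/4})$ and $\phi_j=\iota^{\otimes n}$. For $\|y\|,\|y'\|\le1$ we have $0\le\langle\iota(y),\iota(y')\rangle\le1-\|y-y'\|^2/8$, which gives (c).

Let $\mathcal M=\{s^{\otimes n}:s\in Y\oplus\mathbb R,\ \|s\|=1\}$. Around $s^{\otimes n}$ use the chart

$$E(w)=(1+\|w\|^2/n)^{-n/2}(s+w/\sqrt n)^{\otimes n},\qquad w\perp s.$$

The degree-$i$ part of $(s+w/\sqrt n)^{\otimes n}$ is the image of $w^{\otimes i}$ under a linear map of norm $(\binom ni n^{-i})^{1/2}\le(i!)^{-1/2}$. Hence the first three derivatives of $E$ are $O(1)$ on $\|w\|\le1$, and its derivative at $0$ is an isometry. This gives the bounds on $\phi_j$.

As $n$ is odd, every point of $\mathcal M$ within a small distance $t$ of $E(0)$ is $E(w)$ with $\|w\|\lesssim t$. For $v$ within a small absolute distance of $E(0)$, the function $\|v-E(w)\|^2$ has Hessian at least $I$ on a ball of absolute radius. So $v$ has a unique nearest point $s(v)^{\otimes n}$ in $\mathcal M$. By the implicit function theorem, the first two derivatives of its coordinate $w(v)$ are $O(1)$. Those of $s(v)$ are therefore $O(n^{-1/2})$.

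Let $\psi_j(v)$ be twice the $Y$-component of $s(v)$. Let $U_j$ be the part of this tube around $\mathcal M$ where $\|\psi_j\|<3/2$. Take for $\chi_j$ a product of fixed cutoffs of $\operatorname{dist}^2(v,\mathcal M)$ and $\|\psi_j(v)\|^2$. ∎

For $j\ge1$, put $T_j=\chi_{j-1}\cdot(\phi_j\circ\psi_{j-1})$, extended by zero. Then $\|T_j\|\le1$, and its first two derivatives are $O(1)$.

### 5.5. The Non-convex Costs

The model is $x=(\tau,v_0,\dots,v_J)$ with $v_j\in\mathcal V_j$ and $\|x\|^2=\ell\tau^2+\sum_j\|v_j\|^2$. The scalar $\tau$ acts as a clock, and block $j$ has age $t_j=\tau-2j$. We use the following auxiliary functions.

- $g$ vanishes on $t\le0$. Its derivative is piecewise linear through $(0,0),(1,1),(3J,1),(4J,0)$ and zero afterwards. Put $g_j=g(t_j)$, $a_j=\sqrt{1+g_j}$ and $\bar v_j=v_j/a_j$.
- $s$ is a smooth step, equal to 0 for $t\le-1$ and to 1 for $t\ge0$. Put $s_0=1$ and $s_j=s(t_j)$ for $j\ge1$.
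- $\kappa$ is a fixed smooth, radial, compactly supported, 1-Lipschitz map that is the identity on $\|v\|\le3$.
- $\sigma(\alpha)=1-(1-\alpha)_+^3$. It is concave, so $\alpha\sigma'(\alpha)\le\sigma(\alpha)\le3\alpha$ for $\alpha\ge0$.
- $\Gamma(0)=0$, and $\Gamma'$ equals 1 up to $2J$, falls linearly to $-1$ at $2J+1$, and stays there.

Let $Z_0$ be the unit ball of $Y$, and let $Z_j=\{s_jT_j(\bar v_{j-1})\}$ for $j\ge1$. With $y_j=\psi_j(\bar v_j)$, define

$$P=\sum_j\Big(\|v_j\|^2+a_j^2\big[\operatorname{dist}^2(\kappa(\bar v_j),Z_j)-\|\kappa(\bar v_j)\|^2\big]\Big),$$

$$\alpha_{jk}=2(1-\chi_j(\bar v_j))+\theta9^j\Psi_k(y_j)/a_j^2,\qquad\rho_{jk}=g_j\sigma(\alpha_{jk}),$$

$$Q_k=\Big(1+\sum_j\rho_{jk}^2\Big)^{1/2},\qquad H_k=Q_k^{2/3},\qquad\Phi_k=P+\lambda\big(H_k-\theta\Gamma(\tau)\big).$$

When $\bar v_j\notin U_j$, we set $\sigma(\alpha_{jk})=1$ and omit all terms involving $y_j$. Write $H=\operatorname{avg}H_k$ and $\Phi=\operatorname{avg}\Phi_k$. Note that $\Phi_k$ depends only on the data of worker $k$.

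The term $P$ makes each block a magnified copy of the previous one, and $\Gamma$ drives the clock forward. The term $H_k$ pushes it back unless $\Psi_k$ is small at the current magnification.

**Lemma 3.** *We have $\Phi(0)-\inf\Phi\le3\lambda J$ and $\|\nabla\Phi_k-\nabla\Phi\|\lesssim\lambda p^{-1/2}$. The gradients of $H$ and $\Phi$ are $O(1)$-Lipschitz. The gradients of the $\Phi_k$ are $O(p^{-1/2})$-Lipschitz in mean square, and $O(p^{-1})$-Lipschitz individually.*

*Proof.* The first claim follows from $P\ge0=P(0)$, $H\ge1=H(0)$ and $\Gamma\le2J+1$.

Let $\partial,\partial'$ be derivatives along $\xi=(\xi_\tau,\xi_0,\dots,\xi_J)$ and $\xi'$. Put $\omega_j=\|\xi_j\|+1_{t_j\ge-1}|\xi_\tau|/a_j$, and define $\omega'_j$ likewise. Since $\sum_{t_j\ge-1}a_j^{-2}\lesssim\ell$, we have $\sum_j\omega_j^2\lesssim\|\xi\|^2$.

Where $\bar v_j$ is bounded, the quantities $\bar v_j$, $\log a_j$ and $s_j$ have first derivatives $O(\omega_j/a_j)$ and second derivatives $O(\omega_j\omega_j'/a_j^2)$. The bracket in $P$ is bounded, together with its first two derivatives, as a function of $(\bar v_{j-1},\bar v_j,s_j)$. It is locally constant in either vector when that vector is large. As $a_{j-1}\asymp a_j$, it follows that $\nabla P$ is $O(1)$-Lipschitz.

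By Lemma 2,

$$3^j\|\partial y_j\|\lesssim\omega_j/a_j,\qquad3^j\|\partial\partial'y_j\|\lesssim\omega_j\omega'_j/a_j^2. \tag{9}$$

Put $\omega_{jk}=\omega_j+3^j\|\partial y_j\|_k$. Where $\alpha_{jk}\le1$, we have $3^j\sqrt{\Psi_k(y_j)}\lesssim a_j\sqrt{\alpha_{jk}}$. Also $\|\nabla\chi_j\|\lesssim\sqrt{1-\chi_j}$, because $1-\chi_j$ is nonnegative and $O(1)$-smooth. So (7) gives

$$|\partial\alpha_{jk}|\lesssim\sqrt{\alpha_{jk}}\,\omega_{jk}/a_j,\qquad|\partial\partial'\alpha_{jk}|\lesssim\omega_{jk}\omega'_{jk}/a_j^2+3^j\|\partial\partial'y_j\|_k/a_j.$$

Elsewhere $\rho_{jk}=g_j$. In both cases, using $a_j^2\sigma(\alpha_{jk})\le1+\rho_{jk}$,

$$|\partial\rho_{jk}|\lesssim\sqrt{1+\rho_{jk}}\,\omega_{jk},\qquad|\partial\partial'\rho_{jk}|\lesssim\omega_{jk}\omega'_{jk}+a_j3^j\|\partial\partial'y_j\|_k. \tag{10}$$

Now $\partial H_k=\frac23Q_k^{-4/3}\sum_j\rho_{jk}\partial\rho_{jk}$, while $1+\rho_{jk}\lesssim\min\{Q_k,a_j^2\}$ and $a_j^2\lesssim J$. By Cauchy–Schwarz, (6) and (9),

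$$|\partial H_k|\lesssim Q_k^{-1/3}\big(\min\{Q_k,J\}^{1/2}+p^{-1/2}\big)\|\xi\|\lesssim(J^{1/6}+p^{-1/2})\|\xi\|.$$

With (5), this proves the dissimilarity bound.

As a function of $(\rho_{jk})_j$, $H_k$ has Hessian $O(Q_k^{-4/3})$. Hence

$$|\partial\partial'H_k|\lesssim\sum_j\big(\omega_{jk}\omega'_{jk}+a_j3^j\|\partial\partial'y_j\|_k\big).$$

By (6) and (9), the right side has average $O(\|\xi\|\|\xi'\|)$ and maximum $O(\|\xi\|\|\xi'\|/p)$. It also gives $\|\nabla^2H_k\,\xi\|^2\lesssim p^{-1}\sum_j\omega_{jk}^2$, whose average is $O(\|\xi\|^2/p)$. ∎

### 5.6. The Stationary Points

Let $X(\tau,y)=(\tau,(a_js_j\phi_j(y))_j)$ and $V=H\circ X$. For $0<\tau<2J+1$, put $n=\lfloor\tau/2\rfloor$. If also $\bar v_n\in U_n$, let $y(x)$ be the projection of $y_n$ on the unit ball. Otherwise let $y(x)=0$. This decoding does not depend on the data or on $\mathcal R$.

**Lemma 4.** *Let $\|\nabla\Phi(x)\|\le\lambda^2$ and $y=y(x)$. Then $0<\tau<2J+1$ and $\|x-X(\tau,y)\|\lesssim\lambda$. Moreover, for every $y^*$ with $\|y^*\|\le1/2$,*

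$$\partial_\tau V(\tau,y)=\theta\Gamma'(\tau)+o(1),\qquad\langle\nabla_yV(\tau,y),y-y^*\rangle\le o(1)\,3^n\|y-y^*\|. \tag{11}$$

*Proof. Step 1: the blocks are bounded.* If $\|\bar v_j\|>2$, then locally $v_j$ enters $\Phi$ only through the $j$-th term of $P$. The function $\operatorname{dist}^2(\cdot,Z_j)-\|\cdot\|^2$ is 2-Lipschitz, so $\|\nabla_{v_j}\Phi\|\ge2a_j(\|\bar v_j\|-1)>2$. This is impossible. Hence $P=\sum_ja_j^2e_j^2$ near $x$, where $e_j=\operatorname{dist}(\bar v_j,Z_j)$.

*Step 2: the errors $e_j$ are small.* Let dots denote derivatives in $\tau$. Let $\partial^\circ$ be the derivative along $\xi^\circ=(1,(\dot a_j\bar v_j+\dot s_jT_j)_j)$, where the second summand is absent for $j=0$. This vector has norm $O(\sqrt\ell)$.

Since $s_j\dot s_{j-1}=0$, this direction fixes every $e_j$ to first order. It also fixes $\bar v_j$ when $t_j\ge0$. By $\alpha\sigma'\le\sigma$,

$$0\le\partial^\circ\rho_{jk}\le\dot g_j\sigma(\alpha_{jk}),\qquad\text{and }\ \partial^\circ\rho_{jk}=\dot g_j\ \text{ if }\alpha_{jk}\ge1.$$

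Consequently,

$$0\le\partial^\circ H_k\le Q_k^{-4/3}\sum_jg_j\sigma(\alpha_{jk})^2\le C_0. \tag{12}$$

For the last inequality, split the sum at $g_j=A:=Q_k^{2/3}$. The two parts are $O(A^2)$ and at most $Q_k^2/A$. Stationarity gives

$$\sum_j\dot g_je_j^2+\lambda\big(\partial^\circ H-\theta\Gamma'(\tau)\big)=o(\lambda). \tag{13}$$

The left side equals $-\lambda\theta$ for $\tau\le0$ and is at least $\lambda\theta$ for $\tau\ge2J+1$. So $0<\tau<2J+1$, $\sum_{t_j\ge1}e_j^2\lesssim\lambda$, and $\partial^\circ H\le\theta+o(1)$.

If $t_j<1$, the next term of $P$ does not involve $v_j$, so $\|\nabla_{v_j}P\|=2a_je_j$. Among these blocks, $\nabla_{v_j}H$ vanishes except for at most one, where it is $O(1)$ by (10). Therefore $\sum_je_j^2\lesssim\lambda$ over all blocks.

*Step 3: the blocks encode one point.* We have $\|y_0\|\le1+e_0$. Induction with Lemma 2 shows, for $j\le n$, that $\chi_j=1$ near $\bar v_j$ and $\|y_j\|\le1+o(1)$. It also shows, for $1\le j\le n$, that

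$$\|\bar v_j-\phi_j(y_{j-1})\|=e_j,\qquad\|y_j-y_{j-1}\|\lesssim3^{-j}e_j.$$

In particular, for directions with $\xi_\tau=0$ we have $|\partial\rho_{jk}|\lesssim a_j3^j\|\partial y_j\|_k$. By (6) and (9),

$$|\langle\nabla H(x),\xi\rangle|\lesssim\|\xi\|\qquad\text{when }\xi_\tau=0. \tag{14}$$

We claim that $3^n\|y-y_n\|\lesssim\sqrt P$. This is clear if $\|y_n\|\le1$. It is also clear if $n=O(1)$, since $\|y_n\|-1\lesssim\sum_j3^{-j}e_j$.

In the remaining case, $\Psi_k(y_j)\ge(\|y_j\|-\frac12)^2\ge1/16$ for all $k$ and $j\le n$. So $\alpha_{jk}\ge1$ for $n/2\le j\le n$. Then $\sum_j\rho_{jk}\partial^\circ\rho_{jk}\gtrsim n^2$ and $Q_k^2\lesssim n^3$, with constants independent of $\theta$. This gives $\partial^\circ H\ge c_0\ge2\theta$, contradicting Step 2. The claim follows.

For $j\le n$ we now have

$$\|\bar v_j-\phi_j(y)\|\lesssim\sum_{i=j}^n3^{j-i}e_i+3^{j-n}\sqrt P.$$

For $j>n$, the distance from $v_j$ to $s_j\phi_j(y)$ is at most $e_j+1_{j=n+1}O(\sqrt P)$. Since $a_j\lesssim(1+i-j)a_i$ for $i\ge j$, and $a_n\lesssim1$, Young's convolution inequality gives $\|x-X(\tau,y)\|^2\lesssim P$.

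*Step 4: $P$ is small.* Take $\xi=x-X(\tau,y)$. For $j\ge1$, the residual $\bar v_j-s_jT_j(\bar v_{j-1})$ vanishes at $X(\tau,y)$. By Taylor's formula, its derivative along $\xi$ at $x$ equals the residual itself, up to $O(\|\xi_{j-1}\|^2/a_j^2)$. Also $\partial(e_0^2)\ge2e_0^2$, because $y\in Z_0$. As $\max_je_j=o(1)$,

$$\partial P\ge2P-o(1)\|\xi\|^2\ge P.$$

Stationarity and (14) give $P\lesssim\lambda\|\xi\|\lesssim\lambda\sqrt P$. Thus $P\lesssim\lambda^2$ and $\|x-X(\tau,y)\|\lesssim\lambda$.

*Step 5: passing to $V$.* Now (13) gives $\partial^\circ H(x)=\theta\Gamma'(\tau)+o(1)$. The vector $\xi^\circ-\partial_\tau X$ has norm $O(\lambda)$ and no clock component. By (14) and the Lipschitz continuity of $\nabla H$, we get $\partial_\tau V-\partial^\circ H(x)=O(\lambda\sqrt\ell)=o(1)$. This is the first part of (11).

For the second, let $\xi$ be the derivative of $X(\tau,\cdot)$ along $y-y^*$, so that $\|\xi\|\lesssim3^n\|y-y^*\|$. The residuals for $j\ge1$ have zero derivative along $\xi$ at $X(\tau,y)$. They therefore contribute $O(\lambda^2\|\xi\|)$ to $\partial P(x)$.

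The term $j=0$ contributes a nonnegative amount. Indeed, it is zero if $\|\bar v_0\|\le1$. Otherwise it is a positive multiple of $\langle\bar v_0,y-y^*\rangle$, which is positive since $\|\bar v_0-y\|=o(1)$.

Hence $\partial H(x)\le O(\lambda)\|\xi\|$, and the same bound holds at $X(\tau,y)$. ∎

Call worker $k\in\{1,\dots,K\}$ *traced* at $x$ if $\pi_k(y(x))\ge3^{J/4-n}$. Let $\mathcal T(x)$ be the set of traced workers, and put $m_0=J/(100p)$.

**Lemma 5.** *If $\|\nabla\Phi(x)\|\le\lambda^2$ and $|\mathcal T(x)|\le m_0$, then $n=J$ and $\Psi(y(x))\lesssim9^{-J}$.*

*Proof.* We have $V=\operatorname{avg}W(\tau,\Psi_k(y))$, where

$$W(\tau,\beta)=Q^{2/3},\qquad Q^2=1+\sum_j\rho_j^2,\qquad\rho_j=g_j\sigma(\alpha_j),\qquad\alpha_j=\theta9^j\beta/a_j^2.$$

The $\alpha_j$ increase with $j$, and $\rho_j\le3\theta9^j\beta$. We need four properties of $W$.

(i) $0\le\partial_\tau W\le C_0\min\{1,(\theta9^n\beta)^2\}$. This follows from (12) and $\sigma(\alpha)\le3\alpha$.

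(ii) $0\le\sqrt\beta\,\partial_\beta W\lesssim3^n$. Indeed, $\sigma'(\alpha_j)\ne0$ implies $3^j\sqrt\beta\lesssim a_j$, and $\sum_{j\le n}3^ja_j\lesssim3^n$.

(iii) If $\beta\le20$ and $9^n\beta$ exceeds a large constant, then $\partial_\tau W\ge c_0$. To see this, let $i$ be the first index with $\alpha_i\ge1$, so that $A=n-i\ge2$. We have $\rho_j=g_j$ for $j\ge i$ and $\rho_j\lesssim9^{j-i}A$ for $j<i$. Thus $Q^2\lesssim A^3$ and $\sum_j\rho_j\dot\rho_j\gtrsim A^2$, with constants independent of $\theta$.

(iv) If $\beta\le20$, $n\ge1$ and $9^n\beta\asymp1$, then $\beta\,\partial_\beta W\gtrsim1$. Here $Q\lesssim1$. The largest $j\le n-1$ with $\alpha_j\le1/2$ exists, since $\alpha_0\le20\theta$. It satisfies $n-j\lesssim1$, $\alpha_j\gtrsim1$ and $g_j\ge1$, so its term alone suffices.

Let $y=y(x)$ and $B=9^n\Psi(y)$. Call a regular worker *typical* if it is untraced and satisfies the bounds in Lemma 1(b). By (5), all but an $O(\gamma)$ fraction of the regular workers are typical. By (8), typical workers satisfy

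$$B/3-o(1)\le9^n\Psi_k(y)\le3B+o(1),\qquad\Psi_k(y)\le20.$$

If $B$ exceeded a large constant, (i) and (iii) would give $\partial_\tau V\ge(1-O(\gamma))c_0$, contradicting (11). So $B\lesssim1$.

Suppose $\tau\le2J$. Then (11) and (i) give $\theta\le9C_0\theta^2B^2+O(\gamma)+o(1)$, so $B\ge7$. Since $\Psi(y)\le6$, we have $n\ge1$.

Take $y^*$ from Lemma 1(a), so that $3^n\|y-y^*\|\lesssim1$. For typical $k$, we have $\pi_k(y^*)\lesssim3^{J/4-n}$, and (8) gives $9^n\Psi_k(y^*)=o(1)$. By convexity and (iv),

$$\partial_\beta W\cdot\langle\nabla\Psi_k(y),y-y^*\rangle\ge\partial_\beta W\cdot\big(\Psi_k(y)-\Psi_k(y^*)\big)\gtrsim1.$$

For any other $k$, the left side has absolute value $O(3^n\|y-y^*\|_k)$, by (ii) and (7). By Cauchy–Schwarz and (6), these workers contribute $O(\sqrt\gamma)$ to the average. Hence $\langle\nabla_yV,y-y^*\rangle\gtrsim1$, contradicting (11).

Therefore $\tau>2J$ and $n=J$. The bound $B\lesssim1$ completes the proof. ∎

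### 5.7. Proof of Theorem 2

*Scaling.* Let $f_k(x)=A\,\Phi_k(x/B)$ with $A=\Delta/(3\lambda J)$ and $B=A\lambda^2/\varepsilon$. Then (1) becomes $\|\nabla\Phi\|\le\lambda^2$. By Lemma 3, the initial gap is at most $\Delta$ and the dissimilarity is $O(\varepsilon\ell p^{-1/2})$. The relevant smoothness constant is $O(\varepsilon^2J\ell^3p^{-\omega}/\Delta)$, where $\omega=0,\frac12,1$ for Classes I, II, III.

Let $l=\log(1/\varepsilon)$. Put $M_0=cG^2/(\varepsilon l)^2$ for Classes I and II, and $M_0=G/\varepsilon$ for Class III. Put $J_0=cL\Delta/(\varepsilon^2l^3M_0^\omega)$. The instance belongs to the class whenever $J\le J_0$ and $1/p\le M_0$. For small $\varepsilon$, we have $9\varepsilon^{-1/2}\le J_0\le M_0^2$ and $J_0M_0\gtrsim m/l^5$.

Take $J=\lfloor\min\{J_0,(\gamma K)^{2/3}\}\rfloor$. Let $p$ be the smallest multiple of $1/K$ with $1/p\le\min\{M_0,\gamma K/J\}$. Then $1/p\ge\sqrt J/2$, and (3) implies that $J$ is large and that (5) holds. Moreover,

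$$m_0\ge c\min\{K,m/l^5\},\qquad BJ\ge c\Delta/(\varepsilon l). \tag{15}$$

From now on we use the unscaled coordinates. Larger dimensions are handled by adding coordinates that the costs ignore.

*Many workers are traced.* Draw all $u_S$ and $z_{S,k}$ independently from $\mathcal N(0,I/D)$, and draw $\mathcal B$ uniformly. Let every worker run the protocol with its cost $f_k$. The output $\hat x$ is then a function of the $w_{S,k}$ and the coins, and does not depend on $\mathcal B$. Write $o_D(1)$ for terms that vanish as $D\to\infty$, uniformly over protocols. All the norms lie in $[1/2,2]$ with probability $1-o_D(1)$.

The Gaussian vector $u_S-\nu^{-1}\sum_{k\in S}z_{S,k}$ is uncorrelated with every $w_{S',k}$, and hence independent of $y=y(\hat x)$. Its covariance is $(1+pK/\nu^2)I/D$, while $\|y_S\|^2\le2^K$. So, with probability $1-o_D(1)$,

$$\Big|\langle y_S,u_S\rangle-\nu^{-1}\sum_{k\in S}\langle y_S,z_{S,k}\rangle\Big|\le\frac1{32}\qquad\text{for all }S. \tag{16}$$

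Suppose these events hold, the output satisfies (1), and $\mathcal T=\mathcal T(\hat x)$ has at most $m_0$ members. By Lemma 5, $n=J$, and $\langle y_S,u_S\rangle\ge1/16$ for all but an $O(9^{-J})$ fraction of the sets $S$. The fraction of sets disjoint from $\mathcal T$ is at least $(1-2p)^{m_0}\ge e^{-J/25}$. Applying (16) to the sets with both properties gives

$$\frac{3^{-J/2}e^{-J/25}}{64}\le\mathbb E_S\sum_{k\in S\setminus\mathcal T}|\langle y_S,z_{S,k}\rangle|\le\sum_{k\notin\mathcal T}\pi_k(y)\le K3^{-3J/4}\le3^{-5J/8}.$$

This is false for large $J$.

Let $\mathcal X$ be the set of $x$ with $0<\tau<2J+1$ and $\|x-X(\tau,y(x))\|\le1$. We have shown that $\hat x\in\mathcal X$ and $|\mathcal T|>m_0$ with probability at least $q-o_D(1)$. The set $\mathcal B$ is independent of $(\hat x,\mathcal T)$, and misses a given set of more than $m_0$ workers with probability at most $e^{-\delta m_0}$. Therefore

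$$\Pr(\hat x\in\mathcal X,\ \mathcal T\cap\mathcal B\ne\emptyset)\ge\eta'-o_D(1),\qquad\eta'=q(1-e^{-\delta m_0}). \tag{17}$$

*The attacks.* Fix $\mathcal B$, the $u_S$ and the regular workers' $z_{S,k}$, with admissible norms, so that (17) holds conditionally. This fixes the instance. Call $(z_{S,k})_{k\in\mathcal B}$ a *payload*, and let $\eta=q(1-e^{-\delta m_0/2})<\eta'$.

For large $D$, with probability at least $(\eta'-\eta)/4$, a random payload gives the event in (17) conditional probability at least $(\eta+\eta')/2$. Draw $N$ independent payloads. They all have this property with a probability bounded below independently of $D$.

Let $\pi^{(i)}=\max_{k\in\mathcal B}\pi_k$, computed with payload $i$. The output under payload $i$ is independent of payload $i'\ne i$, so $\mathbb E\,\pi^{(i')}(y(\hat x))^2\le b/D$. By Markov's inequality, for large $D$ we can therefore fix $N$ payloads with admissible norms such that payload $i$ sends the output, with probability at least $\eta$, into

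$$\mathcal A_i=\big\{x\in\mathcal X:\ \pi^{(i)}(y(x))\ge3^{J/4-n},\ \ \pi^{(i')}(y(x))\le3^{-J}\text{ for all }i'\ne i\big\}.$$

Lemma 3 also applies with all $K$ workers in place of $\mathcal R$. This proves the last assertion of the theorem.

*The targets are far apart.* Let $x\in\mathcal A_i$ and $x'\in\mathcal A_{i'}$ with $i\ne i'$. By symmetry, assume $\tau\le\tau'$. Put $y=y(x)$ and $y'=y(x')$. Since $\pi^{(i)}$ is a seminorm bounded by $2\|\cdot\|$,

$$2\ge\|y-y'\|\ge3^{J/4-n}/4.$$

In particular, $n\ge J/4-2$. For $n-J/5\le j\le n$, both points have $s_j=1$, and Lemma 2(c) gives $\langle\phi_j(y),\phi_j(y')\rangle\le1/2$. Each such block contributes at least $\frac34a_j^2$ to $\|X(\tau,y)-X(\tau',y')\|^2$. These contributions sum to $\Omega(J^2)$, so $\|x-x'\|\gtrsim J$.

After scaling, the sets $\mathcal A_i$ are $\Omega(BJ)$ apart. Together with (15), this gives (4). ∎
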